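\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A trace identity and a forbidden product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vladimirov proved that, for a pair $\{A,B\}$ of real $2\times 2$ matrices, the product $AABABABB$ is never the only maximizer, up to cyclic shifts and mirror images, of the normalized spectral radius among products of length at most $8$. We derive this theorem from a single identity: the matrices $C=AB$ and $D=BA$ satisfy
$$
2\,(\tr CCCD)^2=(\tr CCCC)(\tr CDCD)+(\tr CCDD)^2 .
$$
The identity replaces the case analysis of the original proof. It holds for all values of the determinants, so no rescaling or limit argument is needed either.
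\end{abstract}

\maketitle

\section{Joint spectral radius}

Let $A$ and $B$ be $2\times 2$ matrices, and let $\rho$ denote the spectral radius. A product $\Pi$ of $n$ factors, each equal to $A$ or $B$, has {\em normalized spectral radius} $\rho(\Pi)^{1/n}$. The supremum of these numbers over all products is the {\em joint spectral radius} of $\{A,B\}$; see \cite{RS,BW,Jun} for the original definition and its equivalence to this one. A product that attains the supremum is a {\em spectrum maximizing product}, or SMP.

We regard products as words in the letters $A$ and $B$. The spectrum of a product does not change if the word is shifted cyclically or, the dimension being $2$, replaced by its mirror image \cite{Sou}, \cite[Proposition 3.4]{BL}. So a maximizing word can at best be unique up to these operations.

\section{Forbidden words}

Which words occur as unique SMPs of real pairs? Laskawiec \cite{Las} describes the SMPs in four large regions of the space of pairs, but these regions do not exhaust the space. Vladimirov \cite{Vla} found a {\em forbidden} word, one that is a unique SMP for no real pair at all. We state his theorem together with the inequality behind it.

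\begin{thm}[{\cite[Theorem 5.1 and (7.1)]{Vla}}]\label{T}
All real $2\times 2$ matrices $A,B$ satisfy
\begin{equation}\label{main}
\rho(AABABABB)\le\max\bigl\{\rho(AB)^4,\ \rho(AABB)^2,\ \rho(AABABBAB)\bigr\}.
\end{equation}
In particular, among the products of length at most $8$, the largest normalized spectral radius is always attained by a word other than the cyclic shifts of $AABABABB$ and their mirror images.
\end{thm}

The only earlier proof known to us is that of \cite{Vla}. It rescales $\det AB$ to $1$, with an imaginary factor if $\det AB<0$, and treats $\det AB=0$ by a limit. It then examines the signs of three differences of Fricke polynomials, cuts the remaining part of a parameter plane into three regions, and checks an inequality in each of them.

We take from \cite{Vla} the three competing words in \eqref{main}, the substitution $C=AB$, $D=BA$, and the idea of comparing traces. The new ingredient is Lemma \ref{L2}, which takes the place of all the steps just listed. The proof below uses no result from the papers cited.

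\section{Spectral radius and trace}

The following standard fact is the only place where the matrices have to be real.

\begin{lem}\label{L1}
Among real $2\times 2$ matrices $M$ with a given determinant $d$, the spectral radius is a nondecreasing function of $\tau=|\tr M|$.
\end{lem}

\begin{proof}
If $\tau^2<4d$, the eigenvalues are complex conjugate and $\rho(M)=\sqrt d$, the least value possible for this determinant. Otherwise $\rho(M)=\frac12\bigl(\tau+\sqrt{\tau^2-4d}\bigr)$, which increases with $\tau$.
\end{proof}

\section{Trace identity}

\begin{lem}\label{L2}
Let $C$ and $D$ be $2\times 2$ matrices, real or complex, with the same trace and the same determinant. Let $T_1,T_2,T_3,T_4$ be the traces of
$$
Q_1=C^4,\qquad Q_2=(CD)^2,\qquad Q_3=C^2D^2,\qquad Q_4=C^3D.
$$
Then
\begin{equation}\label{id}
2T_4^2=T_1T_2+T_3^2 .
\end{equation}
\end{lem}

\begin{proof}
Denote the common trace by $t$ and the common determinant by $\delta$. By the Cayley--Hamilton theorem,
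$$
C^2=tC-\delta I,\qquad D^2=tD-\delta I,\qquad C^3=(t^2-\delta)C-t\delta I,
$$
and $\tr(M^2)=(\tr M)^2-2\det M$ for every $2\times 2$ matrix $M$. Put
$$
v=\tr(C^2)=t^2-2\delta,\qquad z=\tr(CD),\qquad a=vz-2\delta^2,\qquad b=\delta(z-v).
$$
Then
\begin{align*}
T_1T_2&=(v^2-2\delta^2)(z^2-2\delta^2)=a^2-2b^2,\\
T_3&=t^2z-2\delta t^2+2\delta^2=a+2b,\\
T_4&=(t^2-\delta)z-\delta t^2=a+b,
\end{align*}
and \eqref{id} reads $2(a+b)^2=(a^2-2b^2)+(a+2b)^2$.
\end{proof}

For $\delta=1$ the expressions for the four traces are the polynomials $F_1,\dots,F_4$ of \cite[Section 9]{Vla}. The formula for $T_1T_2$ is Brahmagupta's identity for the form $x^2-2y^2$.

\section{Inequalities}

\begin{proof}[Proof of Theorem \ref{T}]
The matrices $C=AB$ and $D=BA$ have the same trace and the same determinant. By \eqref{id}, $T_4^2$ is the average of $T_1T_2$ and $T_3^2$, so
\begin{equation}\label{tr}
|T_4|\le\max\{|T_1|,|T_2|,|T_3|\}.
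\end{equation}
The four matrices $Q_i$ are real and all have determinant $(\det AB)^4$. Hence Lemma \ref{L1} gives
$$
\rho(Q_4)\le\max\{\rho(Q_1),\rho(Q_2),\rho(Q_3)\}.
$$
This is \eqref{main}, because $Q_1=(AB)^4$, and moving the last letter $A$ to the front turns $Q_2$, $Q_3$, $Q_4$ into $(AABB)^2$, $AABABBAB$, $AABABABB$ without changing their spectra.

Taking eighth roots in \eqref{main}, we see that one of $AB$, $AABB$, $AABABBAB$ has normalized spectral radius at least that of $AABABABB$. None of the three is a cyclic shift of $AABABABB$ or of its mirror image. Indeed, the first two are shorter, and when the words are written around a circle, the blocks $AA$ and $BB$ are adjacent in $AABABABB$ but not in $AABABBAB$.
\end{proof}

To illustrate the identity, let
$$
A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\1&1\end{pmatrix}.
$$
Then $(T_1,T_2,T_3,T_4)=(47,34,38,39)$, and $2\cdot 39^2=3042=47\cdot 34+38^2$. The four spectral radii $\rho(Q_i)$ are distinct here, so none of the three competing words has the same normalized spectral radius as $AABABABB$ for every pair. Thus $AABABABB$ is also forbidden for real pairs when uniqueness of an SMP is understood up to isospectral words, as in \cite[Section 2]{Vla}.

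For complex pairs, \eqref{id} and \eqref{tr} still hold, but Lemma \ref{L1} does not. Our argument therefore does not decide the complex version of Theorem \ref{T}, for which \cite{Vla} reports numerical evidence.

\begin{thebibliography}{Sou79}

\bibitem[BL23]{BL}
J. Bochi and P. Laskawiec.
Spectrum maximizing products are not generically unique.
arXiv:2301.12574, 2023.

\bibitem[BW92]{BW}
M. A. Berger and Y. Wang.
Bounded semigroups of matrices.
{\em Linear Algebra Appl.}, 166:21--27, 1992.

\bibitem[Jun09]{Jun}
R. Jungers.
{\em The Joint Spectral Radius: Theory and Applications}.
Lecture Notes in Control and Information Sciences 385, Springer, 2009.

\bibitem[Las24]{Las}
P. Laskawiec.
Partial classification of spectrum maximizing products for pairs of $2\times 2$ matrices.
arXiv:2406.16680, 2024.

\bibitem[RS60]{RS}
G.-C. Rota and W. G. Strang.
A note on the joint spectral radius.
{\em Indag. Math.}, 22:379--381, 1960.

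\bibitem[Sou79]{Sou}
J. B. Southcott.
Trace polynomials of words in special linear groups.
{\em J. Austral. Math. Soc.}, 28(4):401--412, 1979.

\bibitem[Vla24]{Vla}
A. Vladimirov.
Joint spectral radius and forbidden products.
arXiv:2406.17524, 2024.

\end{thebibliography}

\end{document}
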